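# When Is It Optimal Never to Raise Maximum Wealth under Ratcheted Consumption?

Claude

*Autonomous unpublished manuscript*

**Abstract:** An agent consumes at a rate $c(M)$, a continuous, non-decreasing function of her maximum wealth, and invests to minimize her probability of lifetime ruin. At the current maximum $m$, consumption exceeds the riskless income $rm$. We ask when she loses nothing by keeping wealth at or below $m$ forever. This is so in every continuous semimartingale market and for every lifetime if and only if $c(x)/x\ge c(m)/m$ for all $x\ge m$, and the comparison then holds path by path. In the Black–Scholes market, we show that every rise in maximum wealth can be exchanged for a definite amount of time. For an independent lifetime with a bounded, uniformly continuous density, this gives a necessary and sufficient condition for never raising the maximum to be optimal at all later ages and all higher maxima below the safe level. For positive log-concave densities, the condition defines a critical age. We also obtain a sharp explicit condition on the elasticity of $c$ and the decay of the density.

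**Journal of Economic Literature Classification:** G11 (primary); C61, D14 (secondary).

## 1. Introduction

Retirees and endowments often raise their spending after wealth sets a record, and they are reluctant to cut it afterwards. Dybvig (1995) shows that a wealthy agent with power or logarithmic utility, who tolerates no cuts, should consume a fixed multiple of maximum wealth. Bayraktar and Young (2008) ask how a poorer agent who follows such a rule should invest to avoid ruin before death. Under Dybvig's rule, their answer is that she should never let wealth exceed its current maximum. We call such a strategy *capped*.

The same behavior appears elsewhere. Chen et al. (2015) find it when minimizing the probability of lifetime drawdown under proportional consumption, and Angoshtari, Bayraktar, and Young (2015) find it for the expected time spent in drawdown. Angoshtari, Bayraktar, and Young (2016) find it under constant consumption when maximum wealth is low. Each of these results assumes a Black–Scholes market and an exponential lifetime, and each rests on solving an ordinary differential equation. Moore and Young (2006) let the hazard rate depend on age, but they have no ratchet. These papers, therefore, leave open whether capping is a consequence of the ratchet or of the model, and whether it survives realistic mortality.

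We say that *capping is optimal* if the infimum of the ruin probability over capped strategies equals the infimum over all strategies. Assuming $c(m)>rm$, we prove three main results.

First, capping is optimal in every continuous market and for every lifetime exactly when $c(x)/x\ge c(m)/m$ for all $x\ge m$ (Theorems 3.1 and 4.4). In that case, every strategy is matched by a capped one whose ruin comes no earlier, almost surely. The same construction gives the optimality of capping in the two drawdown problems with proportional consumption, in every continuous market.

Second, in the Black–Scholes market, a rise $dM$ in maximum wealth can be exchanged for $dM/(c(M)-rM)$ units of time (Theorem 4.1). For example, if $c(M)=\rho M$ and a strategy has ruin time $\tau$, then some capped strategy has a ruin time distributed as
$$
\tau+\frac{1}{\rho-r}\log\frac{M_\tau}{m}. \tag{1.1}
$$

Third, in that market, we characterize when capping is optimal at all ages from a given one onward and at all maxima from a given one up to the safe level, where interest first covers consumption (Theorem 5.1). The lifetime is independent of the market and may have any bounded, uniformly continuous density. The criterion involves only the problem with a fixed cap. If the density is positive and log-concave, as under the Gompertz law, the criterion defines a critical age (Theorem 5.3). If the elasticity of $c$ is at least $\varepsilon\in(0,1)$, the criterion holds once the density decays at an exponential rate of at least $(1-\varepsilon)(r+\delta/\varepsilon)$, in which $\delta$ is half the squared Sharpe ratio. This rate is sharp (Corollary 5.6).

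When the criterion fails, we identify states at which capping is strictly suboptimal. We do not compute the optimal strategy at those states.

Several of our tools have precedents. Dividing by a function of the running maximum is the device behind Azéma–Yor processes; see Carraro, El Karoui, and Obłój (2012). Bäuerle and Bayraktar (2014) use time changes to compare controlled diffusions over an infinite horizon, where the time of ruin does not matter. Our time change is the one that turns reflected Brownian motion into sticky Brownian motion (Itô and McKean, 1963). The proof of Theorem 5.3 adapts the sign-counting argument for one-dimensional parabolic equations (Matano, 1982).

Section 2 presents the model and a comparison lemma, and Section 3 treats general markets. Section 4 proves the exchange theorem and the converse of Theorem 3.1. Section 5 gives the criterion for a given lifetime and its consequences.

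## 2. The Model and a Comparison Lemma

We describe the agent's problem in Section 2.1. In Section 2.2, we show that an unnecessary outflow can be cancelled without pushing wealth through a ceiling.

### *2.1. Market, Consumption, and Ruin*

The riskless rate is $r>0$. The cumulative excess returns of the risky assets form a continuous $\mathbf R^n$-valued semimartingale $R$, on a filtered probability space that satisfies the usual conditions. We call this a *continuous market*. It need not be Markovian or complete.

The consumption rule $c$ is positive, continuous, and non-decreasing. Given $0<w\le m$, a *strategy* is a predictable, $R$-integrable process $\pi$ of amounts invested, together with a continuous adapted solution of
$$
dW_u=(rW_u-c(M_u))\,du+\pi_u\cdot dR_u,\qquad W_0=w,\qquad M_u=\max\Big(m,\ \sup_{v\le u}W_v\Big). \tag{2.1}
$$
The strategy is *capped* if $M\equiv m$. Let $\tau=\inf\{u: W_u\le 0\}$. Lifetime ruin is the event that $\tau$ precedes the agent's death.

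**Remark 2.1.** Suppose $w\le c(m)/r\le m$. Then any strategy is improved by switching to the riskless asset when wealth reaches $c(m)/r$, and the resulting strategy is capped. We therefore assume from now on that $c(m)>rm$.

### *2.2. A Comparison Lemma*

In the next lemma, think of $D$ as the distance from wealth to a ceiling, $X$ as the gains from trading, and $C$ as an unnecessary outflow.

**Lemma 2.1.** *Let $X$ be a continuous semimartingale, and let $A$ and $C$ be continuous, adapted, non-decreasing processes that start at $0$. Suppose $D\ge0$ satisfies*
$$
dD=rD\,du+dA+dC-dX.
$$
*Then there is a predictable process $\xi$ with values in $[0,1]$ such that the solution of*
$$
dD'=rD'\,du+dA-\xi\,dX,\qquad D'_0=D_0,
$$
*satisfies $0\le D'\le D$ at all times, almost surely.*

*Proof.* By discounting, we may take $r=0$. For $\eta>0$, let $\xi^\eta$ solve, path by path, the linear equation
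$$
d\xi^\eta=\frac{(1-\xi^\eta)\,dA-\xi^\eta\,dC}{D+\eta},\qquad \xi_0^\eta=\frac{D_0}{D_0+\eta}.
$$
This process is adapted, continuous, and of finite variation. Both $\xi^\eta$ and $1-\xi^\eta$ solve linear equations with non-negative initial values and non-negative forcing, so $0\le\xi^\eta\le1$. The product rule gives $d[\xi^\eta(D+\eta)]=dA-\xi^\eta dX$. Hence
$$
0\le D_0+A_u-\int_0^u\xi^\eta\,dX\le D_u+\eta. \tag{2.2}
$$

Let $Q$ be the sum of $\langle X\rangle$ and the total variation of the finite-variation part of $X$. The processes $\xi^{1/j}$ are bounded in the Hilbert space of predictable processes with squared norm $\mathbf E\int_0^\infty \xi^2e^{-Q}dQ$. By Mazur's lemma, we can choose convex combinations $\bar\xi^n$ of $\{\xi^{1/j}:j\ge n\}$ that converge in this space to a process $\xi$ with values in $[0,1]$. Then $\int\bar\xi^n dX\to\int\xi\,dX$ in probability, uniformly on compact time intervals. Each $\bar\xi^n$ satisfies (2.2) with $\eta=1/n$, and the lemma follows in the limit. $\square$

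By stopping $A$, $C$, and $X$, we can also apply the lemma up to a stopping time.

## 3. Capping in a General Continuous Market

In this section, we consider rules under which consumption, as a fraction of maximum wealth, never falls below its current value:
$$
\frac{c(x)}{x}\ge\frac{c(m)}{m}\qquad\text{for all }x\ge m. \tag{3.1}
$$

**Theorem 3.1.** *Suppose $c(m)>rm$ and (3.1) holds. In any continuous market, and for any strategy $(\pi,W)$, there is a predictable $\xi$ with values in $[0,1]$ such that $\pi'=\xi\,(m/M)\,\pi$ is a capped strategy whose wealth $W'$ starts at $w$ and satisfies*
$$
\frac{W_u}{M_u}\le\frac{W'_u}{m}\le1\qquad\text{for all }u\ge0,\text{ almost surely.} \tag{3.2}
$$
*In particular, $\tau'\ge\tau$ almost surely. Thus, capping is optimal for every time of death, whether or not it is independent of the market.*

*Proof.* Let $D=m(1-W/M)\ge0$. Because $dM$ is carried by $\{W=M\}$, the product rule gives
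$$
dD=rD\,du+(c(m)-rm)\,du+dC-\frac mM\,\pi\cdot dR,
$$
in which
$$
dC=\Big(\frac{m\,c(M)}{M}-c(m)\Big)du+m\,\frac{dM}{M}.
$$
By (3.1), $C$ is non-decreasing. Apply Lemma 2.1 with $A_u=(c(m)-rm)u$, and set $W'=m-D'$. Then $W'_0=w$, (3.2) holds, and $dW'=(rW'-c(m))\,du+\pi'\cdot dR$. Because $W'\le m$, the last equation is (2.1). $\square$

**Example 3.1.** Condition (3.1) holds for Dybvig's rule $c(x)=\rho x$ and for every convex rule with $c(0+)=0$. These are Examples 4.1 and 4.3 of Bayraktar and Young (2008). Their conclusion therefore holds under stochastic volatility, unknown drift, and arbitrary mortality.

**Remark 3.1.** Before ruin, $\pi'/W'$ equals $\pi/W$ multiplied by a factor in $[0,1]$. Thus, the theorem remains true if portfolio amounts or proportions must lie in a fixed convex set containing $0$, as they must when borrowing or short selling is prohibited.

**Remark 3.2.** The proof uses only (3.1) and $c(m)\ge rm$. It does not use the signs of $r$ and $c$. Replacing $r$ by $r-a\le0$ and $c$ by $0$ gives (3.2) for an agent who consumes at the rate $aW$. For that agent, capping is optimal for every criterion that is monotone in the path of $W/M$. This includes the criteria of Chen et al. (2015) and of Angoshtari, Bayraktar, and Young (2015).

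## 4. Exchanging Maximum Wealth for Time

From now on, the market is Black–Scholes: $dR=(\mu-r)\,du+\sigma\,dB$, with $\mu>r$ and $\sigma>0$. Write
$$
\theta=\frac{\mu-r}{\sigma},\qquad \delta=\frac{\theta^2}{2}.
$$
We use the weak formulation, so a strategy may be defined on any filtered space on which $B$ is a Brownian motion. The age at death is finite, is independent of the market and the strategy, and has distribution function $F$, with $F(\infty)=1$.

In Section 4.1, we change variables so that the rule $c$ affects only the ruin boundary. We prove the exchange theorem in Section 4.2 and collect facts about capped strategies in Section 4.3. In Section 4.4, we prove the converse of Theorem 3.1.

### *4.1. A Change of Variables*

Let $\kappa(m)=c(m)-rm$. Fix $m_0$ with $\kappa(m_0)>0$, and define the safe level $\bar m=\inf\{m>m_0:\kappa(m)\le0\}$, possibly infinite. For $m_0\le m<\bar m$, define
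$$
k(m)=\int_{m_0}^m\frac{dx}{\kappa(x)},\qquad L(k(m))=\frac{m}{\kappa(m)}. \tag{4.1}
$$
Then $L$ is positive and continuous on $[0,\bar k)$, in which $\bar k=k(\bar m-)$. If $\bar m<\infty$, then $\kappa(x)\le r(\bar m-x)$ because $c$ is non-decreasing. In that case, $\bar k=\infty$ and $L(k)\to\infty$ as $k\to\infty$.

Let $\zeta$ be the first time that $M$ reaches $\bar m$. If $\zeta<\infty$, we let the agent hold only the riskless asset afterwards, so that her wealth stays constant. For $u<\zeta$, set
$$
D_u=\frac{M_u-W_u}{\kappa(M_u)},\qquad K_u=k(M_u)-k(m),\qquad s_u=\frac{\sigma\pi_u}{\kappa(M_u)}.
$$
The process $1/\kappa(M)$ has finite variation and changes only when $M=W$. Therefore,
$$
dD=(1+rD)\,du-s\,(\theta\,du+dB)+dK,\qquad D\ge0,\qquad D\,dK=0. \tag{4.2}
$$
With $k=k(m)$, the time of ruin is
$$
\tau=\inf\{u<\zeta: D_u\ge L(k+K_u)\}.
$$
Conversely, any solution of (4.2) with $K$ continuous, non-decreasing, and bounded by a constant less than $\bar k-k$ comes from a strategy. Capped strategies are the solutions with $K\equiv0$.

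Write $\tau_\ell=\inf\{u:D_u\ge\ell\}$. For an agent of age $t$ with $D_0=d$, define
$$
V(t,k,d)=\sup\mathbf E\,F(t+\tau),\qquad U(t,d,\ell)=\sup_{K\equiv0}\mathbf E\,F(t+\tau_\ell),\quad 0\le d\le\ell.
$$
Suppose $F(t)<1$, and let $k=k(m)$ and $d=(m-w)/\kappa(m)$. The minimum probabilities of ruin over all strategies and over capped strategies are, respectively,
$$
\psi(t,w,m)=\frac{1-V(t,k,d)}{1-F(t)},\qquad \Psi(t,w,m)=\frac{1-U(t,d,L(k))}{1-F(t)}. \tag{4.3}
$$
Thus, capping is optimal at $(t,k,d)$ when $V(t,k,d)=U(t,d,L(k))$.

### *4.2. The Exchange Theorem*

When $D=0$, holding the riskless asset for a time $dK$ has the same effect in (4.2) as the term $dK$. The next theorem makes this observation exact.

**Theorem 4.1.** *For every strategy $(D,K)$, there is a capped strategy $D'$, defined on an extension of the probability space and driven by a new Brownian motion, such that*
$$
D'_{u+K_u}=D_u\qquad\text{for all }u<\zeta.
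$$
*In particular, $D'$ first reaches $\ell$ at time $\tau_\ell+K_{\tau_\ell}$ whenever $\tau_\ell<\zeta$.*

*Proof.* The process $A_u=u+K_u$ is continuous and strictly increasing. It tends to $\infty$ as $u\uparrow\zeta$, because $\bar k=\infty$ if $\bar m<\infty$. Let $T$ be its inverse, and set $D'_v=D_{T_v}$.

The occupation times formula gives $\int 1_{\{D=0\}}s^2du=0$, so we may replace $s$ by $s1_{\{D>0\}}$. Because $D\,dK=0$, we have
$$
(1+rD)\,du+dK=(1+rD)\,dA,\qquad 1_{\{D>0\}}du=1_{\{D>0\}}dA.
$$
Thus, (4.2) becomes
$$
dD=(1+rD)\,dA-s1_{\{D>0\}}(\theta\,dA+dB). \tag{4.4}
$$

In the filtration $(\mathcal F_{T_v})$, the process $N_v=\int_0^{T_v}1_{\{D>0\}}dB$ is a continuous martingale with $d\langle N\rangle=1_{\{D'>0\}}dv$. Adjoin an independent Brownian motion $\tilde B$. By Lévy's theorem, $B'=N+\int1_{\{D'=0\}}d\tilde B$ is a Brownian motion. With $s'_v=s_{T_v}1_{\{D'_v>0\}}$, changing time in (4.4) gives
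$$
dD'=(1+rD')\,dv-s'(\theta\,dv+dB').
$$
Because $D'\ge0$, this is a capped strategy. $\square$

**Example 4.1.** If $c(m)=\rho m$ with $\rho>r$, then $L\equiv1/(\rho-r)$ and $K=\log(M/m)/(\rho-r)$, which gives (1.1). When $\rho=4\%$ and $r=2\%$, each $10\%$ rise in maximum wealth forfeits about $4.8$ years of solvency.

### *4.3. Properties of Capped Strategies*

**Lemma 4.2.** *Fix $\gamma>\delta$, and let $C(d,\ell)=(e^{\gamma\ell}-e^{\gamma d})/(\gamma-\delta)$. Every capped strategy with $D_0=d\le\ell$ satisfies*
$$
\mathbf E\,\tau_\ell\le C(d,\ell),\qquad \mathbf E\,\tau_\ell^n\le n!\,C(0,\ell)^n,\quad n\ge1.
$$

*Proof.* The drift of $e^{\gamma D}$ is
$$
e^{\gamma D}\big[\gamma(1+rD)-\gamma\theta s+\tfrac12\gamma^2s^2\big]\ge\gamma-\delta.
$$
Optional stopping gives the first bound. It also gives $\mathbf E[\tau_\ell-u\mid\mathcal F_u]\le C(0,\ell)$ on $\{u<\tau_\ell\}$. Hence, for $n\ge2$,
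$$
\mathbf E\,\tau_\ell^n=n(n-1)\,\mathbf E\int_0^{\tau_\ell}(\tau_\ell-u)u^{n-2}du\le n\,C(0,\ell)\,\mathbf E\,\tau_\ell^{n-1}.\qquad\square
$$

By Theorem 4.1 and Lemma 4.2, $\tau_\ell<\zeta$ almost surely for every strategy and every $\ell$.

All stopping times below belong to the filtration generated by $(D,K)$. We may therefore work on canonical path space, where regular conditional probabilities exist. Conditionally on the past, the continuation of a strategy is again a strategy.

**Lemma 4.3.** *Suppose $F$ is continuous. Then $U$ is continuous, non-decreasing in $t$ and $\ell$, and non-increasing in $d$. It is locally Lipschitz if $F$ is Lipschitz. Let $\nu\le\tau_\ell$ be a stopping time. Every capped strategy satisfies*
$$
\mathbf E\,F(t+\tau_\ell)\le\mathbf E\,U(t+\nu,D_\nu,\ell), \tag{4.5}
$$
*and every strategy with $D_0=d\le\ell$, capped or not, satisfies*
$$
\mathbf E\,U(t+\nu+K_\nu,D_\nu,\ell)\le U(t,d,\ell). \tag{4.6}
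$$

*Proof.* Monotonicity in $t$ and $\ell$ is clear. Monotonicity in $d$ holds because the agent can set $s=0$ until $D$ reaches any higher level.

Let $\omega$ be a concave modulus of continuity of $F$. Then $U$ has the same modulus in $t$. For $d\le d'\le\ell\le\ell'$, condition at $\tau_{d'}$ and at $\tau_\ell$, respectively, and use Lemma 4.2 to obtain
$$
U(t,d,\ell)-U(t,d',\ell)\le\omega(C(d,d')),\qquad U(t,d,\ell')-U(t,d,\ell)\le\omega(C(\ell,\ell')).
$$
This proves the continuity statements. Conditioning at $\nu$ gives (4.5).

By Theorem 4.1, it suffices to prove (4.6) for capped strategies, because $\nu+K_\nu$ is a stopping time of the time-changed filtration. Follow the given strategy until $\nu$. Then set $s=0$ until $D$ reaches the next point of a finite grid in $[0,\ell]$ that contains $\ell$. Round the current age down to a grid, and continue with an independent, nearly optimal capped strategy for that pair of grid points. Only countably many continuations are involved, so the result is a capped strategy. By continuity, the liminf of its value, as the mesh and the optimality error vanish, is at least $\mathbf E\,U(t+\nu,D_\nu,\ell)$. $\square$

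We also need one strategy that does raise the maximum. The *fair strategy* $s=(1+rD)/\theta$ turns (4.2) into the reflected equation $dD=-\theta^{-1}(1+rD)\,dB+dK$. For $\eta>0$, the process $e^{K/\eta}(\eta-D)$ is then a local martingale. If $D_0=0$, optional stopping gives
$$
\mathbf P(K\text{ reaches }h\text{ before }D\text{ reaches }\eta)=e^{-h/\eta}. \tag{4.7}
$$

### *4.4. The Converse of Theorem 3.1*

**Theorem 4.4.** *Suppose $0<w\le m$, $c(m)>rm$, and (3.1) fails. Then, in every Black–Scholes market with $\mu>r$, there is a deterministic lifetime for which $\psi(0,w,m)<\Psi(0,w,m)$.*

*Proof.* Take $m_0=m$. There is $x\in(m,\bar m)$ with $c(x)/x<c(m)/m$; if $\bar m<\infty$, any $x$ close to $\bar m$ will do. Hence $\ell_1=L(k(x))$ exceeds $\ell_0=L(0)$. Let $p_i(T)$ be the supremum of $\mathbf P(\tau_{\ell_i}\ge T)$ over capped strategies with $D_0=0$. Set
$$
a=\frac{\ell_1}{\ell_0},\qquad b=a\,\frac{1+r\ell_0}{1+r\ell_1}\in(1,a).
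$$
We claim that
$$
p_1(bT)\ge p_0(T). \tag{4.8}
$$

Given a capped strategy, define, with $\operatorname{sgn}0=1$,
$$
\tilde D_u=aD_{u/b},\qquad \tilde s_u=\frac{a|s_{u/b}|}{\sqrt b},\qquad \tilde B_u=\sqrt b\int_0^{u/b}\operatorname{sgn}(s)\,dB.
$$
Then $\tilde B$ is a Brownian motion, and
$$
d\tilde D=(1+r\tilde D)\,du-\tilde s\,(\theta\,du+d\tilde B)+\alpha_{u/b}\,du,
$$
in which
$$
\alpha=\Big[\frac ab(1+rD)-1-raD\Big]+a\theta\Big(\frac{|s|}{\sqrt b}-\frac sb\Big).
$$
The expression in square brackets is affine in $D$, positive at $0$, and zero at $\ell_0$. Thus, $\alpha\ge0$ before $\tau_{\ell_0}$. Lemma 2.1 yields a capped strategy that stays at or below $\tilde D$ until $b\tau_{\ell_0}$. This proves (4.8).

Starting from $(w,m)$, the fair strategy reaches $D=0$ before ruin with probability $w/m$. By (4.7), with $\eta<\min_{[0,k(x)]}L$, it therefore raises the maximum to $x$ before ruin with some probability $q>0$. For the lifetime $T$, capping at $x$ shows that the best survival probability is at least $q\,p_1(T)$. The best survival probability when capping at $m$ is at most $p_0(T)$.

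Suppose capping at $m$ were optimal for every $T$. Then (4.8) would give $p_0(bT)\ge q\,p_0(T)$ for all $T$. Because $p_0(T_0)=1$ for small $T_0>0$, we would have $p_0(b^nT_0)\ge q^n$ for all $n$. But Lemma 4.2 gives $p_0(T)=O(T^{-j})$ for every $j$. Choosing $j$ with $b^{-j}<q$ yields a contradiction. $\square$

## 5. Capping for a Given Lifetime Distribution

When (3.1) fails, the answer depends on the lifetime. Throughout this section, we assume that $F$ has a bounded, uniformly continuous density $f$ on $[0,\infty)$. Section 5.1 gives the exact criterion, Section 5.2 treats log-concave densities, and Section 5.3 gives explicit conditions.

### *5.1. A Necessary and Sufficient Condition*

Define
$$
g(t,k)=U(t,0,L(k)),
$$
the value of capping for an agent whose wealth equals its maximum. We write $\partial^+$ for an upper right derivative and consider the inequality
$$
\partial_k^+g(t,k)\le\partial_t^+g(t,k). \tag{5.1}
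$$

**Theorem 5.1.** *For $t_0\ge0$, the following statements are equivalent.*

*(a) Capping is optimal at $(t,k,d)$ for all $t\ge t_0$, $0\le k<\bar k$, and $0\le d\le L(k)$.*

*(b) Inequality (5.1) holds for all $t\ge t_0$ and $0\le k<\bar k$.*

*(c) $g(t,k+h)\le g(t+h,k)$ whenever $t\ge t_0$ and $0\le k\le k+h<\bar k$.*

*Moreover, if (5.1) fails at a point $(t,k)$, then $V(t,k,0)>g(t,k)$.*

*Proof.* **(a) implies (b).** We show that $V(t,k,0)=g(t,k)$ implies (5.1) at $(t,k)$, which also proves the last assertion.

Fix $0<\eta<L(k)$, and take $h>0$ so small that $\ell_h=\min_{[k,k+h]}L>\eta$. Use the fair strategy until $D=\eta$ or $K=h$, and cap from then on. Ruin cannot occur in the first stage, and the time spent in it only helps. By (4.7),
$$
g(t,k)\ge e^{-h/\eta}g(t,k+h)+(1-e^{-h/\eta})\,U(t,\eta,\ell_h).
$$
Write $\phi_\eta(t)=U(t,\eta,L(k))$. Letting $h\downarrow0$ gives
$$
\partial_k^+g(t,k)\le\frac{g(t,k)-\phi_\eta(t)}{\eta}. \tag{5.2}
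$$

Let $\omega_f$ be the modulus of continuity of $f$. For $0<x\le a$ and $y\ge0$, the mean value theorem gives
$$
F(y+x)\le\Big(1-\frac xa\Big)F(y)+\frac xa\,F(y+a)+x\,\omega_f(a).
$$
This inequality is preserved by expectations and suprema. Therefore, for $0\le\eta<L(k)$,
$$
\frac{\phi_\eta(t+x)-\phi_\eta(t)}{x}\le Q_\eta:=\frac{\phi_\eta(t+a)-\phi_\eta(t)}{a}+\omega_f(a).
$$
Because $\phi_\eta$ is Lipschitz with constant $\|f\|_\infty$, it follows that
$$
\phi_\eta(t+x)\le\phi_\eta(t)+Q_\eta x+\|f\|_\infty\,x^2/a\qquad\text{for all }x\ge0.
$$

Apply (4.5) with $\nu=\tau_\eta$. For small $\eta$, we may use Lemma 4.2 with $\gamma=\eta^{-1/2}$, for which $C(0,\eta)=\eta(1+o(1))$. We obtain
$$
g(t,k)-\phi_\eta(t)\le Q_\eta\,\eta\,(1+o(1))+O(\eta^2).
$$
Insert this bound into (5.2) and let $\eta\downarrow0$ to get $\partial_k^+g(t,k)\le Q_0$. Letting $a\downarrow0$ gives (5.1).

**(b) implies (c).** Fix $t\ge t_0$. By (5.1), the continuous function $k\mapsto g(t,k)-\|f\|_\infty k$ has a non-positive upper right derivative, so it is non-increasing. Hence the distributional derivative of $g(t,\cdot)$ is at most its almost-everywhere derivative, which is at most $\partial_t^+g$. Because $g$ is Lipschitz in $t$, we conclude that $(\partial_t-\partial_k)g\ge0$ in the sense of distributions on $(t_0,\infty)\times(0,\bar k)$. Mollification and the continuity of $g$ give (c).

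**(c) implies (a).** Fix a strategy from $(t,k,d)$, a number $H\in(0,\bar k-k)$, and an integer $n\ge1$. Set
$$
h=H/n,\qquad \nu_j=\inf\{u:K_u\ge jh\},\qquad \ell_j=L(k+jh).
$$
Let $\tau^n$ be the first time $u$ at which $D_u\ge\ell_{\lfloor K_u/h\rfloor}$. The time $\tau^n\wedge\nu_n$ is finite, because it is at most the hitting time of $\max_{j\le n}\ell_j$. For $0\le j\le n$, define
$$
\Pi_j=F(t+\tau^n)\,1_{\{\tau^n<\nu_j\}}+U(t+\nu_j,D_{\nu_j},\ell_j)\,1_{\{\nu_j\le\tau^n\}}.
$$

Fix $j<n$. On $\{\tau^n<\nu_j\}$, we have $\Pi_{j+1}=\Pi_j$. On $\{\nu_j\le\tau^n\}$, let $\nu=\tau^n\wedge\nu_{j+1}$. We claim that, on this event,
$$
\Pi_{j+1}\le U(t+\nu+K_\nu-jh,\,D_\nu,\,\ell_j). \tag{5.3}
$$
If $\tau^n<\nu_{j+1}$, then $D_\nu=\ell_j$, and (5.3) holds because $F$ is non-decreasing. Otherwise, $D_\nu=0$ and $K_\nu=(j+1)h$, and (5.3) is condition (c).

Applying (4.6) to the continuation after $\nu_j$ now gives $\mathbf E\,\Pi_{j+1}\le\mathbf E\,\Pi_j$. Hence
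$$
\mathbf E\,\Pi_n\le \Pi_0=U(t,d,L(k)).
$$

The time $S_H=\inf\{u:K_u\ge H\}$ equals $\nu_n$ and does not depend on $n$. On each compact subset of $[0,S_H]\cap[0,\tau)$, the process $L(k+K)-D$ has a positive minimum. Because $L$ is uniformly continuous on $[k,k+H]$ and $U(t,\cdot,\cdot)\ge F(t)$, it follows that
$$
\liminf_{n\to\infty}\Pi_n\ge F(t+\tau)\,1_{\{\tau\le S_H\}}+g(t+S_H,k+H)\,1_{\{S_H<\tau\}}.
$$
Fatou's lemma yields
$$
\mathbf E\,F(t+\tau)\le U(t,d,L(k))+\mathbf E\big[(1-g(t+S_H,k+H))\,1_{\{S_H<\tau\}}\big]. \tag{5.4}
$$

Finally, let $H\uparrow\bar k-k$. The riskless strategy shows that
$$
g(t,k)\ge F\big(t+r^{-1}\log(1+rL(k))\big)\qquad\text{for all }(t,k).
$$
If $\bar m=\infty$, then $S_H\to\infty$. If $\bar m<\infty$, then $L(k+H)\to\infty$. In either case, the last term of (5.4) tends to $0$, which proves (a). $\square$

For a constant hazard rate $\lambda$, Bayraktar and Young (2008) derive the condition $c(m)-mc'(m)\le\lambda/y_0$, in which $y_0$ is the absolute slope of the capped ruin probability at zero wealth. The next corollary extends this condition to age-dependent mortality.

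**Corollary 5.2.** *Suppose $c$ is $C^1$ and $F(t)<1$ for all $t$. Define*
$$
\lambda(t)=\frac{f(t)}{1-F(t)},\qquad y_0(t,m)=\sup_{0<w\le m}\frac{1-\Psi(t,w,m)}{w}.
$$
*If $(c(m)-mc'(m))\,y_0(t,m)\le\lambda(t)$ for all $t\ge t_0$ and $m_0\le m<\bar m$, then statement (a) of Theorem 5.1 holds.*

*Proof.* By (4.1), $L'(k(m))=(c(m)-mc'(m))/\kappa(m)$. Fix $t\ge t_0$ and $k>0$. We claim that
$$
g(t,k)\le g(t+h,k-h)+o(h)\qquad\text{as }h\downarrow0. \tag{5.5}
$$
If $L'(k)\le0$, then $L(k)\le L(k-h)+o(h)$, and (5.5) follows because $U$ is monotone and locally Lipschitz.

Suppose $L'(k)>0$, and let $\ell=L(k-h)$, which is less than $L(k)$ for small $h$. By (4.3) and the hypothesis, every age $v\ge t_0$ satisfies
$$
U(v,\ell,L(k))\le F(v)+\frac{L(k)-\ell}{L'(k)}\,f(v)\le F(v+h)+o(h),
$$
uniformly in $v$. Inequality (4.5), applied with barrier $L(k)$ and $\nu=\tau_\ell$, gives (5.5).

By (5.5), each continuous function $x\mapsto g(a-x,x)$ has a non-positive upper left derivative where $a-x\ge t_0$. It is therefore non-increasing there, which is condition (c). $\square$

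**Remark 5.1.** Theorem 4.2 of Bayraktar and Young (2008) is stated with this inequality at a single value of $m$. A condition at higher maxima is also needed. To see this, choose $c$ with $c'(m_0)\ge c(m_0)/m_0$ and $c\le c(m_0)+\eta$. The inequality then holds at $m_0$. Yet the agent can copy the strategy of Young (2004) for the constant rate $c(m_0)+\eta$. For small $\eta$, this is strictly better than capping, by their Proposition 4.4.

**Remark 5.2.** If ruin is defined as wealth falling to $\alpha M$, with $0<\alpha<1$, then $L$ is replaced by $(1-\alpha)L$. Theorems 5.1 and 5.3 hold for this drawdown problem with the same proofs.

### *5.2. The Critical Age when the Density Is Log-Concave*

In this section, we show that, for a log-concave density, (5.1) needs to be checked only at the agent's current age.

**Theorem 5.3.** *Suppose, in addition, that $f$ is positive and log-concave. If (5.1) holds at $(t_1,k)$, then it holds at $(t_2,k)$ for every $t_2>t_1$. Define*
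$$
T(k)=\inf\{t\ge0:(5.1)\text{ holds at }(t,k)\},\qquad T^*=\sup_{0\le k<\bar k}T(k)\in[0,\infty].
$$
*Then capping is optimal at every state $(t,k,d)$ with $t\ge T^*$. At each age $t<T^*$, it is strictly suboptimal at $(t,k,0)$ for every $k$ with $T(k)>t$.*

*Proof.* Fix $0<\ell<\ell'$ and $a>0$, and define the continuous function
$$
\phi(t,d)=U(t,d,\ell')-U(t+a,d,\ell),\qquad 0\le d\le\ell.
$$
We first prove that, for $t_1<t_2$,
$$
\phi(t_1,d)<0\quad\Longrightarrow\quad\phi(t_2,d)\le0 \tag{5.6}
$$
when $d=\ell$, and then when $d=0$.

By log-concavity, $f(t_2+x)/f(t_1+x)$ is non-increasing in $x$. Hence $F(t_2+x)=\chi(F(t_1+x))$ for an increasing, concave function $\chi$. If $\phi(t_1,\ell)<0$, then Jensen's inequality gives
$$
U(t_2,\ell,\ell')\le\chi\big(U(t_1,\ell,\ell')\big)\le\chi(F(t_1+a))=F(t_2+a).
$$
This is (5.6) for $d=\ell$.

Now suppose $\phi(t_1,0)<0<\phi(t_2,0)$. We claim that there is a continuous path $x_2:[t_2,v_2]\to[0,\ell]$, running from $0$ to $\ell$, along which $\phi>0$. If not, then under every capped strategy from $0$, the first time $\nu$ at which $\phi(t_2+\nu,D_\nu)\le0$ is at most $\tau_\ell$. By (4.5) and (4.6),
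$$
\mathbf E\,F(t_2+\tau_{\ell'})\le\mathbf E\,U(t_2+\nu,D_\nu,\ell')\le\mathbf E\,U(t_2+a+\nu,D_\nu,\ell)\le U(t_2+a,0,\ell),
$$
which contradicts $\phi(t_2,0)>0$. Exchanging the roles of the two value functions gives a continuous path $x_1:[t_1,v_1]\to[0,\ell]$, running from $0$ to $\ell$, along which $\phi<0$.

If $v_1\ge v_2$, then $x_1-x_2$ is non-negative at $t_2$ and non-positive at $v_2$. The two paths would then meet, which is impossible. Thus, $v_1<v_2$ and $\phi(v_1,\ell)<0<\phi(v_2,\ell)$, contrary to the case $d=\ell$. This proves (5.6) for $d=0$.

Suppose (5.1) holds at $(t_1,k)$. We have $\partial_t^+g(t_1,k)>0$, because $f$ is positive and continuous and the capped ruin times are tight by Lemma 4.2. Also, the bound by $Q_0$ in the proof of Theorem 5.1 shows that $\partial_t^+g$ is a true right derivative. Hence, for each $\eta>0$ and all small $h>0$,
$$
g(t_1,k+h)<g(t_1+(1+\eta)h,k).
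$$
It follows that $g(t_2,k+h)\le g(t_2+(1+\eta)h,k)$. Indeed, this is (5.6) if $L(k+h)>L(k)$, and it follows from monotonicity otherwise. Letting $h\downarrow0$ and then $\eta\downarrow0$ gives (5.1) at $(t_2,k)$.

If $T^*<\infty$, then condition (c) of Theorem 5.1 holds for all $t>T^*$, and it holds at $t=T^*$ by continuity. Both remaining assertions now follow from Theorem 5.1. $\square$

### *5.3. Explicit Conditions*

In this section, we compare the lifetime with an exponential one. Fix $\lambda>0$, and let $\beta_2<0<\beta_1$ be the roots of
$$
P(\beta)=\delta\beta^2+(\delta+\lambda-r)\beta-r.
$$
For $z\ge1$, define
$$
J(z)=\frac{\beta_1z^{\beta_2}-\beta_2z^{\beta_1}}{\beta_1-\beta_2},\qquad \varepsilon_\lambda(z)=\frac\delta r\,\frac{zJ'(z)}{J(z)}.
$$
The function $J$ increases from $1$ to $\infty$, has $J'(1)=0$, and solves
$$
\delta z^2J''+(2\delta+\lambda-r)zJ'=rJ. \tag{5.7}
$$
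The ratio $zJ'/J$ is a weighted average of $\beta_1$ and $\beta_2$, and the weight on $\beta_1$ increases to $1$. Thus, $\varepsilon_\lambda$ increases from $0$ to $\delta\beta_1/r$. This limit is less than $1$ because $P(r/\delta)>0$.

Define $G$ on $[0,\infty)$ by
$$
G(d)=zJ(z)(1-\varepsilon_\lambda(z)),\qquad\text{in which }J(z)=1+rd.
$$
From (5.7), we obtain $G(0)=1$ and $G'(d)=\lambda z$. For $d>0$, we obtain $G''(d)=\lambda r/J'(z)>0$ and
$$
(1+rd)G'-\delta\,\frac{(G')^2}{G''}=\lambda G. \tag{5.8}
$$
The second part of the next lemma restates the capped solution of Bayraktar and Young (2008, Lemma 4.1) in our variables.

**Lemma 5.4.** *For every strategy and every $\ell$, the process $e^{-\lambda(u+K_u)}G(D_u)$, stopped at $\tau_\ell$, is a bounded submartingale. For $d\le\ell$, the minimum of $\mathbf E\,e^{-\lambda\tau_\ell}$ over capped strategies with $D_0=d$ is $G(d)/G(\ell)$.*

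*Proof.* For $\eta>0$, the function $G_\eta(d)=G(d+\eta(1+rd))$ is smooth and strictly convex on $[0,\infty)$, and it solves (5.8). Hence $G_\eta'(0)\ge\lambda G_\eta(0)$, and
$$
(1+rd-\theta s)G_\eta'+\tfrac12s^2G_\eta''\ge\lambda G_\eta\qquad\text{for all }s.
$$
Itô's formula gives the submartingale property with $G_\eta$ in place of $G$. Letting $\eta\downarrow0$ proves it for $G$, and the lower bound $G(d)/G(\ell)$ follows.

To attain the bound, let $Z$ solve $dZ=(\lambda-r)Z\,du-\theta Z\,dB$, reflected upward at $1$, with $J(Z_0)=1+rd$. Set $D=(J(Z)-1)/r$. As functions of $Z$, both $D$ and $G(D)$ have zero derivative at $1$, so the reflection contributes to neither. By Itô's formula and (5.7), $D$ solves (4.2) with $K\equiv0$ and $s=\theta ZJ'(Z)/r$, and $e^{-\lambda u}G(D_u)$ is a local martingale. Optional stopping gives equality. $\square$

**Theorem 5.5.** *Suppose $e^{\lambda t}f(t)$ is non-increasing on $[t_0,\infty)$, and define*
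$$
\Delta(k)=\sup_{0\le h<\bar k-k}\Big\{\frac1\lambda\log\frac{G(L(k+h))}{G(L(k))}-h\Big\}\ge0.
$$

*(i) If $t\ge t_0$ and $\Delta(k)<\infty$, then $V(t,k,d)\le U(t+\Delta(k),d,L(k))$. That is, the freedom to raise maximum wealth is worth at most $\Delta(k)$ units of time.*

*(ii) Suppose $c$ is $C^1$. Statement (a) of Theorem 5.1 holds if*
$$
\frac{mc'(m)}{c(m)}\ge\varepsilon_\lambda\Big(J^{-1}\Big(\frac{c(m)}{c(m)-rm}\Big)\Big)\qquad\text{for all }m_0\le m<\bar m. \tag{5.9}
$$
*If $F<1$ and the hazard rate converges to $\lambda$ as $t\to\infty$, then (5.9) is also necessary.*

*Proof.* (i) Fix a strategy, and write $\ell=L(k)$, $\nu=\tau_\ell$, and $\Delta=\Delta(k)$. Let $S_H$ be the time at which $K$ reaches $H$. Up to $\tau\wedge S_H$, the process $D$ is bounded by $\max_{[k,k+H]}L$. At ruin, $e^{-\lambda K_\tau}G(D_\tau)\le e^{\lambda\Delta}G(\ell)$. At $S_H$, we have $G(D)=1$. Therefore, on $\{\nu<\tau\wedge S_H\}$, Lemma 5.4 gives
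$$
e^{-\lambda(\nu+K_\nu)}G(\ell)\le\mathbf E\big[e^{\lambda\Delta}G(\ell)\,e^{-\lambda\tau}+e^{-\lambda(S_H+H)}\,\big|\,\mathcal F_\nu\big].
$$
As $H\uparrow\bar k-k$, we have $S_H+H\to\infty$, and $S_H$ eventually exceeds $\nu$. Hence
$$
\mathbf E[e^{-\lambda\tau}\mid\mathcal F_\nu]\ge e^{-\lambda(\nu+K_\nu+\Delta)} \tag{5.10}
$$
on $\{\nu<\tau\}$. On $\{\tau\le\nu\}$, this inequality is immediate.

The hypothesis on $f$ says that $F(t+x)$ is a concave, non-decreasing function of $-e^{-\lambda x}$. By Jensen's inequality, (5.10), and Theorem 4.1,
$$
\mathbf E\,F(t+\tau)\le\mathbf E\,F(t+\Delta+\nu+K_\nu)\le U(t+\Delta,d,\ell).
$$

(ii) Because $1+rL=c/\kappa$ and $L'=(c-mc')/\kappa$, we have
$$
\frac{d}{dk}\log G(L(k))=\lambda\,\frac{1-mc'(m)/c(m)}{1-\varepsilon_\lambda(z)},\qquad J(z)=\frac{c(m)}{\kappa(m)}.
$$
Thus, (5.9) is equivalent to $\Delta\equiv0$, and sufficiency follows from (i).

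If the hazard rate converges to $\lambda$, then $(F(t+x)-F(t))/(1-F(t))\to1-e^{-\lambda x}$ as $t\to\infty$, uniformly in $x$. In condition (c) of Theorem 5.1, subtract $F(t)$, divide by $1-F(t)$, and let $t\to\infty$. By Lemma 5.4, the limit is
$$
1-\frac1{G(L(k+h))}\le1-\frac{e^{-\lambda h}}{G(L(k))}.
$$
Hence $\Delta\equiv0$. $\square$

**Corollary 5.6.** *Suppose $c$ is $C^1$ and $mc'(m)/c(m)\ge\varepsilon$ on $[m_0,\bar m)$, for some $\varepsilon\in(0,1)$. Let*
$$
\lambda^*=(1-\varepsilon)\Big(r+\frac\delta\varepsilon\Big).
$$
*If $e^{\lambda^*t}f(t)$ is non-increasing on $[t_0,\infty)$, then capping is optimal at all ages $t\ge t_0$ and all $0<w\le m$ with $m_0\le m<\bar m$. The constant is sharp: this conclusion fails for $c(m)=c(m_0)(m/m_0)^\varepsilon$ and every exponential lifetime with hazard rate less than $\lambda^*$.*

*Proof.* We have $P(r\varepsilon/\delta)=(r\varepsilon/\delta)(\lambda-\lambda^*)$. Therefore, $\varepsilon\ge\delta\beta_1/r=\sup_z\varepsilon_\lambda(z)$ if and only if $\lambda\ge\lambda^*$. The first assertion follows from Theorem 5.5(ii) with $\lambda=\lambda^*$. For the power rule, $\bar m<\infty$ and $c(m)/\kappa(m)\to\infty$ as $m\uparrow\bar m$. Thus, (5.9) fails near $\bar m$ when $\lambda<\lambda^*$. $\square$

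**Remark 5.3.** The number $\lambda^*$ is also the critical discount rate for finiteness in Merton's (1969) infinite-horizon problem with relative risk aversion $\varepsilon$. The power rule has a finite safe level, which the agent can reach with positive probability. Under the hypothesis of Corollary 5.6, she gains nothing by trying to reach it, however close it is.

**Example 5.1.** Under the Gompertz law with modal age $\hat t>0$ and dispersion $b$, the hazard rate is $b^{-1}e^{(t-\hat t)/b}$, and
$$
-\frac{f'(t)}{f(t)}=\frac{e^{(t-\hat t)/b}-1}{b}.
$$
The density is log-concave, so Theorem 5.3 applies. For any $C^1$ rule with elasticity at least $\varepsilon\in(0,1)$, Corollary 5.6 shows that the critical age is finite, with
$$
T^*\le\hat t+b\log\Big(1+b(1-\varepsilon)\Big(r+\frac\delta\varepsilon\Big)\Big).
$$
If the elasticity is at least $1$ at all $m\ge m_0$, then Theorem 3.1 gives $T^*=0$.
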